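# A SHORT PROOF OF BALDER'S LOWER CLOSURE THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balder's two lower closure theorems for outer integral functionals on a finite measure space, one with and one without convexity, are given a short common proof, together with his compactness theorem for tight sequences. The integrand is replaced by an envelope formed from its values along the given sequence. This envelope is automatically measurable and lower semicontinuous. Weak compactness in a Hilbert space then gives the relaxed inequality, and Jensen's inequality or one extreme point argument finishes the proof. The theorems of Komlós and Lyapunov are not used, nor is any measurable selection or projection theorem.

**Key words.** parametrized measures, tightness, outer integral functionals, lower closure, extreme points, Fatou's lemma in several dimensions

**1. Introduction.** This paper gives a simpler proof of the main results of Balder [1a]. These are the lower closure theorem with convexity [1a, Thms. 3.1–3.3], the lower closure theorem without convexity [1a, Thms. 3.7, 3.8], and the extension of Prokhorov's theorem on which both rest [1a, Thm. I]. They appear below as Theorem 3.1, Theorem 3.2 and Corollary 2.1. Their full generality is kept: the finite measure space is arbitrary, the time domains vary, the integrands in the lower closure theorems need not be measurable, and the subsequence is chosen before the integrands. (On the reading of [1a, Thm. 3.8], see Remark 3.3.)

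In [1a], compactness comes from the duality of vector-valued $L_1$- and $L_\infty$-spaces. Normal integrands are approximated by means of the measurable projection theorem, and nonmeasurable ones are regularized separately. The result without convexity also needs a decomposition of extreme points, measurable selection and an extension of Lyapunov's theorem. The simplest later treatment of comparable scope known to us is Balder's theory of $K$-convergence [1b, c]. It uses Komlós' theorem to transfer the classical Prokhorov theory to parametrized measures. The return to ordinary functions there goes through a Lyapunov theorem for parametrized measures, which again depends on measurable selection and on Lyapunov's convexity theorem.

Two observations shorten the argument. First, an integrand enters the left side of a lower closure inequality only through countably many functions of $t$, its values along the sequence. From measurable majorants of these functions an explicit formula produces a new integrand, the *envelope*, for which the inequality is almost immediate (Lemma A.2). The original integrand is compared with the envelope for one $t$ at a time. This single lemma deals with nonmeasurability, convergent variables, variable domains, the use of tightness, and the support of the limit measure. Second, an extreme point of the set of parametrized measures obeying the resulting inequalities is already an ordinary function (Lemma A.3). Since the perturbation that shows this is made where the finite values of the envelopes are bounded, no growth condition is needed.

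Several ingredients are borrowed. The compactification, the barycenter computation and the use of Jensen's inequality follow [1a], where the proof of the support property also uses an integrand built from the sequence. Sychev [10] treats parametrized measures as functions with values in a compact metric space, and a Hilbert space description of their topology is given by Saldi and Yüksel [9]. The envelope is a lower epi-limit, and its Lipschitz approximation is standard [3]. Such limits occur in the Fatou-type results of [5] and [6]. The perturbation argument adapts that of Karlin [7] and Lindenstrauss [8], and the use of extreme parametrized measures goes back to Berliocchi and Lasry [2]. Our contribution lies in the two observations above and in the proof they make possible.

Besides elementary topology and integration theory, we use the following textbook facts.

- The probability measures on a compact metric space form a compact set in the weak topology.
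- In a Hilbert space, closed convex sets are weakly closed, and bounded ones are weakly compact and weakly sequentially compact.
- A nonempty weakly compact convex set has an extreme point. This is needed only for the results without convexity.
- Weakly convergent sequences in $L_1$ are uniformly integrable [4, II.25], and Jensen's inequality holds for lower semicontinuous convex functions $\mathbb R^q\to(-\infty,+\infty]$. These are needed only for the result with convexity.

We close this section with conventions. Throughout, $(T,\mathcal T,\mu)$ is a finite measure space. For measurable $\phi$ we put $\int\phi=\int\phi^+-\int\phi^-$, with $(+\infty)-(+\infty)=+\infty$. We also put $0\cdot(\pm\infty)=0$. The outer integral of an arbitrary $\psi:T\to[-\infty,+\infty]$ is

$$\int_T^*\psi\,d\mu=\inf\Big\{\int_T\phi\,d\mu:\ \phi\text{ measurable},\ \phi\ge\psi\text{ a.e.}\Big\}.$$

It is monotone, it extends the integral, and $\int_B^*\psi\,d\mu=\int_T^*1_B\psi\,d\mu$ for $B\in\mathcal T$. A sequence $\{\lambda_k\}$ in $L_1$ is uniformly integrable if $\sup_k\int_{\{|\lambda_k|>n\}}|\lambda_k|\,d\mu\to0$ as $n\to\infty$. We call $\{\psi_k\}$ *uniformly integrable from below* if $\psi_k\ge\lambda_k$ a.e. for such a sequence $\{\lambda_k\}$.

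**2. Tightness.** Let $S$ be a separable metrizable space. This includes the standard Borel spaces of [1a]. A *parametrized measure* on $S$ is a family $\delta=(\delta_t)_{t\in T}$ of Borel probability measures such that $t\mapsto\delta_t(B)$ is measurable for every Borel set $B$. A function $g:T\times S\to(-\infty,+\infty]$ is a *normal integrand* if it is $\mathcal T\otimes\mathcal B(S)$-measurable and each $g(t,\cdot)$ is lower semicontinuous.

A sequence of measurable functions $s_k:T\to S$ is called *tight* if there are measurable $h_k:T\to[0,+\infty]$ such that $\sup_k\int_T h_k\,d\mu<+\infty$ and

$$\{s_k(t):k\in\mathbb N,\ h_k(t)\le\gamma\}\text{ is relatively compact in }S\text{ for all }t\in T,\ \gamma\in\mathbb R.\tag{2.1}$$

Tightness in the sense of [1a] is the case $h_k=h(\cdot,s_k)$, where $h$ is a nonnegative normal integrand whose sublevel sets $\{h(t,\cdot)\le\gamma\}$ are compact.

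Let $f:T\times S\to[-\infty,+\infty]$ and $\psi_k:T\to[-\infty,+\infty]$ be arbitrary functions. We call the pair $(f,\{\psi_k\})$ *admissible* for $\{s_k\}$ if $\{\psi_k\}$ is uniformly integrable from below and, for a.e. $t$,

$$f(t,s)\le\liminf_i\psi_{k_i}(t)\quad\text{whenever }k_i\uparrow\infty\text{ and }s_{k_i}(t)\to s\text{ in }S.\tag{2.2}$$

All our results follow from the next theorem, which is proved in Appendix A.

**THEOREM A.** *Every tight sequence has a subsequence, again written $\{s_k\}$, with the following properties. Here $L(t)$ is the set of limit points of $\{s_k(t)\}$ in $S$, and admissibility refers to the subsequence.*

(a) *There is a parametrized measure $\delta$ with $\delta_t(L(t))=1$ a.e. such that*

$$\liminf_k\int_T^*\psi_k\,d\mu\ \ge\ \int_T^*\Big[\int_S f(t,s)\,\delta_t(ds)\Big]\mu(dt)$$

*for every admissible pair $(f,\{\psi_k\})$ in which $f(t,\cdot)$ is Borel for a.e. $t$.*

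(b) *For any finitely many admissible pairs $(f_j,\{\psi_{j,k}\})$ there is a measurable $s_*:T\to S$ with $s_*(t)\in L(t)$ a.e. such that*

$$\liminf_k\int_T^*\psi_{j,k}\,d\mu\ \ge\ \int_T^*f_j(\cdot,s_*)\,d\mu\quad\text{for every }j.$$

**COROLLARY 2.1** ([1a, Thm. I]). *Every tight sequence has a subsequence $\{s_k\}$ for which there is a parametrized measure $\delta$, with $\delta_t$ carried by $L(t)$ a.e., such that*

$$\liminf_k\int_T g(\cdot,s_k)\,d\mu\ \ge\ \int_T\Big[\int_S g(t,s)\,\delta_t(ds)\Big]\mu(dt)$$

*for every normal integrand $g$ with $\{g^-(\cdot,s_k)\}$ uniformly integrable.*

*Proof.* The pair $(g,\{g(\cdot,s_k)\})$ is admissible. QED

*Example* 2.2. Let $S=\mathbb R^q$ and $\sup_k\int_T|s_k|\,d\mu<+\infty$. Then $\{s_k\}$ is tight, with $h_k=|s_k|$. Take the subsequence and $\delta$ from Theorem A. The choice $g(t,s)=|s|$ above shows that the barycenter $\operatorname{bar}\delta_t=\int s\,\delta_t(ds)$ exists a.e. and is integrable. If a coordinate $s_k^i$ converges weakly in $L_1$ to $u$, it is uniformly integrable. We may then take $g(t,s)=\pm1_B(t)s^i$, which gives $\int_B(\operatorname{bar}\delta_t)^i\,\mu(dt)=\int_Bu\,d\mu$ for all $B\in\mathcal T$. Hence $(\operatorname{bar}\delta_t)^i=u(t)$ a.e.

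**3. Lower closure for outer integral functionals.** Let $X$ be a metrizable space. Let $T_k\in\mathcal T$ and $x_k:T\to X$, $k\ge0$, satisfy

$$1_{T_k}\to1_{T_0}\text{ a.e. in }T,\qquad x_k\to x_0\text{ a.e. in }T_0.\tag{3.1}$$

We begin with the result that assumes convexity.

**THEOREM 3.1** ([1a, Thm. 3.3]). *Assume* (3.1). *Let $\xi_k\in L_1(T;\mathbb R^r)$ and $\eta_k,e_k\in L_1(T;\mathbb R^{\bar r})$ satisfy*

$$1_{T_k}\xi_k\to1_{T_0}\xi_0\ \text{ and }\ 1_{T_k}e_k\to0\ \text{ weakly in }L_1,\qquad\sup_k\int_{T_k}|\eta_k|\,d\mu<+\infty,$$

*and let $d_k:T\to\mathbb R^r$ and $\bar d_k:T\to\mathbb R^{\bar r}$ tend to $0$ a.e. in $T_0$. Then there are a subsequence, again indexed by $k$, and $\eta_*\in L_1(T;\mathbb R^{\bar r})$ such that*

$$\eta_*(t)\in\bigcap_{p=1}^\infty\operatorname{cl\,co}\{\eta_k(t):k\ge p\}\quad\text{a.e. in }T_0\tag{3.2}$$

*and*

$$\liminf_k\int_{T_k}^*l(\cdot,x_k,\xi_k+d_k,\eta_k+\bar d_k+e_k)\,d\mu\ \ge\ \int_{T_0}^*l(\cdot,x_0,\xi_0,\eta_*)\,d\mu\tag{3.3}$$

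*for every $l:T\times X\times\mathbb R^r\times\mathbb R^{\bar r}\to(-\infty,+\infty]$ with the following properties:*

(i) *for a.e. $t\in T_0$, $l(t,\cdot,\cdot,\cdot)$ is lower semicontinuous at each point of $\{x_0(t)\}\times\mathbb R^r\times\mathbb R^{\bar r}$;*

(ii) *for a.e. $t\in T_0$, $l(t,x_0(t),\cdot,\cdot)$ is convex;*

(iii) *the functions $\psi_k=1_{T_k}\,l(\cdot,x_k,\xi_k+d_k,\eta_k+\bar d_k+e_k)$ are uniformly integrable from below.*

*Proof.* Apply Example 2.2 to the $L_1$-bounded sequence $s_k=1_{T_k}(\xi_k,\eta_k,e_k)$. We obtain a subsequence, a parametrized measure $\delta$ and an integrable $\eta_*$, all independent of $l$, with

$$\operatorname{bar}\delta_t=(1_{T_0}(t)\xi_0(t),\eta_*(t),0)\quad\text{a.e.}$$

Almost every $t\in T_0$ lies in $T_k$ for all large $k$. For such $t$, the middle component of each point of $L(t)$ belongs to the closed convex set in (3.2). Since $\delta_t$ is carried by $L(t)$, (3.2) follows.

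Given $l$, put $f(t,\xi,\eta,e)=1_{T_0}(t)\,l(t,x_0(t),\xi,\eta+e)$. For a.e. $t\in T_0$, (2.2) follows from (i). For a.e. $t\notin T_0$, both sides of (2.2) vanish. So $(f,\{\psi_k\})$ is admissible. For a.e. $t$ the function $f(t,\cdot)$ is convex and lower semicontinuous, and Jensen's inequality gives

$$\int f(t,s)\,\delta_t(ds)\ \ge\ f(t,\operatorname{bar}\delta_t)=1_{T_0}(t)\,l(t,x_0(t),\xi_0(t),\eta_*(t)).$$

Theorem A(a) now yields (3.3). QED

Taking $T_k=T$ and $d_k,\bar d_k,e_k$ equal to zero gives [1a, Thms. 3.1, 3.2].

For the result without convexity, let $V$ be a nonempty separable metrizable space. Given $l:T\times X\times V\to[-\infty,+\infty]$, let $\bar l(t,\cdot,\cdot)$ denote the greatest lower semicontinuous minorant of $l(t,\cdot,\cdot)$.

**THEOREM 3.2** ([1a, Thm. 3.8]). *Assume* (3.1). *Let $v_k:T_k\to V$ be measurable, and suppose that $\sup_k\int_{T_k}h(\cdot,v_k)\,d\mu<+\infty$ for a nonnegative normal integrand $h$ such that each $h(t,\cdot)$ has compact sublevel sets. Then there is a subsequence, again indexed by $k$, with the following property. Let $l_1,\dots,l_m:T\times X\times V\to[-\infty,+\infty]$ be such that each sequence $\{1_{T_k}l_j(\cdot,x_k,v_k)\}$ is uniformly integrable from below. Then there is a measurable $v_*:T_0\to V$ such that $v_*(t)$ is a limit point of $\{v_k(t)\}$ a.e. in $T_0$ and*

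$$\liminf_k\int_{T_k}^*l_j(\cdot,x_k,v_k)\,d\mu\ \ge\ \int_{T_0}^*\bar l_j(\cdot,x_0,v_*)\,d\mu,\qquad j=1,\dots,m.$$

*Proof.* Fix $\bar v\in V$. Let $s_k=v_k$ on $T_k$ and $s_k=\bar v$ elsewhere. This sequence is tight, with $h_k=1_{T_k}h(\cdot,s_k)$, because the set in (2.1) lies in $\{\bar v\}\cup\{h(t,\cdot)\le\gamma\}$. Take the subsequence from Theorem A. By (3.1), the functions

$$f_j(t,v)=1_{T_0}(t)\,\bar l_j(t,x_0(t),v),\qquad\psi_{j,k}=1_{T_k}\,l_j(\cdot,x_k,s_k)$$

form admissible pairs. Apply Theorem A(b) and restrict $s_*$ to $T_0$. QED

*Remark* 3.3. For normal integrands $\bar l_j=l_j$, so the case $T_k=T$ gives [1a, Thm. 3.7]. In [1a, Thm. 3.8] the lower bound is imposed on $\bar l_j$, which implies our hypothesis. No semicontinuity is assumed there, so the right side of the conclusion has to be read with $\bar l_j$, as above. With $l_j$ in its place the inequality would fail for $X=\mathbb R$, $x_k=1/k$, $x_0=0$ and $l_j=1_{\{x=0\}}$.

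**COROLLARY 3.4** (Fatou's lemma in several dimensions, [1a, Cor. 3.9]). *Let $\phi_k\in L_1(T;\mathbb R^m)$ have uniformly integrable negative parts, and suppose that $\int_T\phi_k\,d\mu\to a\in\mathbb R^m$. Then there is $\phi_*\in L_1(T;\mathbb R^m)$ such that $\int_T\phi_*\,d\mu\le a$ componentwise and $\phi_*(t)$ is a limit point of $\{\phi_k(t)\}$ a.e.*

*Proof.* The sequence $s_k=\phi_k$ is bounded in $L_1$, hence tight. Apply Theorem A(b) with $f_0(t,s)=|s|$, $f_j(t,s)=s^j$ for $1\le j\le m$, and $\psi_{j,k}=f_j(\cdot,\phi_k)$. QED

**Appendix A.** Here we prove Theorem A. Embed $S$ topologically in the Hilbert cube $K=[0,1]^{\mathbb N}$, and let $\rho$ be a metric for $K$. Let $P$ be the set of probability measures on $K$, with the weak topology. Choose a dense sequence $\{c_i\}$ in the unit ball of $C(K)$. The map

$$\nu\mapsto\Big(2^{-i}\int_Kc_i\,d\nu\Big)_{i\ge1}$$

from $P$ to $\ell_2$ is affine, injective and continuous. It therefore identifies $P$ with a norm compact convex subset of $\ell_2$. The parametrized measures on $K$, taken modulo null sets, become the set

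$$\mathcal R=\{\sigma\in L_2(T;\ell_2):\sigma_t\in P\text{ a.e.}\}$$

in the Hilbert space $L_2(T;\ell_2)$. For $\sigma\in\mathcal R$ and a normal integrand $g$ on $T\times K$ that is bounded below, write

$$I(g,\sigma)=\int_T\Big[\int_Kg(t,s)\,\sigma_t(ds)\Big]\mu(dt).$$

**LEMMA A.1.** *The set $\mathcal R$ is weakly compact and weakly sequentially compact, and each $I(g,\cdot)$ is weakly lower semicontinuous on it.*

*Proof.* A norm convergent sequence in $L_2(T;\ell_2)$ has an a.e. convergent subsequence. So the bounded convex set $\mathcal R$ is norm closed, which gives compactness in both senses. Since $g(t,\cdot)$ is an increasing limit of continuous functions, $\nu\mapsto\int g(t,\cdot)\,d\nu$ is lower semicontinuous on $P$. By Fatou's lemma, applied along a.e. convergent subsequences, the sets $\{\sigma\in\mathcal R:I(g,\sigma)\le\gamma\}$ are norm closed. They are convex, hence weakly closed. QED

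Let $\{s_k\}$ be the given tight sequence, and let $\varepsilon_k\in\mathcal R$ assign to $t$ the Dirac measure at $s_k(t)$. We pass, once and for all, to a subsequence such that

$$\varepsilon_k\to\delta\in\mathcal R\quad\text{weakly}.$$

On an atom $A$ of $\mu$, each $s_k$ is a.e. equal to a constant $a_k$. Weak convergence implies that $\mu(A)c_i(a_k)$ converges for every $i$. As the $c_i$ separate points,

$$\{s_k(t)\}\text{ has only one limit point in }K\text{ for a.e. }t\in A.\tag{a.1}$$

The *envelope* of a sequence of measurable functions $\phi_k:T\to[-\infty,+\infty]$ is the function on $T\times K$ given by

$$G(t,s)=\inf\{\gamma\in[-\infty,+\infty]:(s,\gamma)\text{ is a limit point of }\{(s_k(t),\phi_k(t))\}\},$$

with $\inf\emptyset=+\infty$. We write $G^n=\max(G,-n)$ for $n=0,1,2,\dots$.

**LEMMA A.2.** *Each $G^n$ is a normal integrand, and*

$$I(G^n,\delta)\le\liminf_k\int_T\max(\phi_k,-n)\,d\mu.$$

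*Proof.* The envelope of $\{\max(\phi_k,-n)+n\}$ is $G^n+n$, so we may assume that $\phi_k\ge0$ and $n=0$. Put

$$g_p(t,s)=\inf_{k\ge p}\,[\phi_k(t)+p\,\rho(s,s_k(t))].$$

This function is jointly measurable, and $g_p(t,\cdot)$ is either $p$-Lipschitz or identically $+\infty$. So $g_p$ is normal.

We claim that $g_p\uparrow G$. Clearly $g_p\le g_{p+1}\le G$. Conversely, suppose that $\sup_pg_p(t,s)<\gamma<+\infty$. Choose $k_p\ge p$ with $\phi_{k_p}(t)+p\rho(s,s_{k_p}(t))<\gamma$. Then $s_{k_p}(t)\to s$ and $\phi_{k_p}(t)<\gamma$, so $G(t,s)\le\gamma$. This proves the claim, and hence $G$ is normal.

For $k\ge p$ we have $g_p(t,s_k(t))\le\phi_k(t)$. By Lemma A.1,

$$I(g_p,\delta)\le\liminf_kI(g_p,\varepsilon_k)\le\liminf_k\int_T\phi_k\,d\mu.$$

Let $p\to\infty$ and use monotone convergence. QED

The next lemma is needed only for part (b).

**LEMMA A.3.** *Let $G_1,\dots,G_m$, $m\ge1$, be envelopes with $I(G_j^0,\delta)<+\infty$. Then there is a measurable $s_*:T\to K$ such that*

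$$\int_TG_j^n(\cdot,s_*)\,d\mu\le I(G_j^n,\delta)\quad\text{for all }j\text{ and }n.$$

*Proof.* The set

$$\mathcal C=\{\sigma\in\mathcal R:I(G_j^n,\sigma)\le I(G_j^n,\delta)\text{ for all }j,n\}$$

is convex and contains $\delta$. It is weakly compact by Lemma A.1, so it has an extreme point $\sigma$. The Dirac measures form a closed subset of $P$ homeomorphic to $K$. It is therefore enough to show that $\sigma_t$ is a Dirac measure a.e. Suppose that it is not.

The measurable sets

$$E^N=\{(t,s):G_j(t,s)\in[-N,N]\cup\{-\infty\}\text{ for all }j\}$$

increase to the set where all $G_j<+\infty$. Since $I(G_j^0,\sigma)<+\infty$, their sections satisfy $\sigma_t(E_t^N)\uparrow1$ a.e. A probability measure that is not Dirac gives positive mass to two disjoint members of a fixed countable base of $K$. Hence there are $N$ and disjoint open sets $U,U'$ such that, with $F=E^N\cap(T\times U)$ and $F'=E^N\cap(T\times U')$, the set

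$$B=\{t:\sigma_t(F_t)\,\sigma_t(F'_t)>0\}$$

has positive measure. For $t\in B$ we have $G_1(t,\cdot)<+\infty$ at two distinct points, and both are limit points of $\{s_k(t)\}$. By (a.1), $B$ contains no atom. Thus $L_\infty(B)$ is infinite-dimensional.

Define

$$w(t,s)=\sigma_t(F'_t)\,1_F(t,s)-\sigma_t(F_t)\,1_{F'}(t,s).$$

Then $|w|\le1$, $w$ vanishes off $E^N$, and $\int w(t,\cdot)\,d\sigma_t=0$. For $t\in B$ the signed measure $w(t,\cdot)\sigma_t$ is nonzero. Consider the following linear equations for $b\in L_\infty(B)$:

$$\int_Bb(t)\Big[\int_Kw(t,s)\,G_j^n(t,s)\,\sigma_t(ds)\Big]\mu(dt)=0,\qquad1\le j\le m,\quad n\ge0.\tag{a.2}$$

On $E^N$ each $G_j^n$ is bounded, and $G_j^n=G_j^N+(n-N)(G_j^{N+1}-G_j^N)$ for $n\ge N$. So (a.2) reduces to the finitely many equations with $n\le N+1$. It therefore has a solution $b\ne0$ with $|b|\le1$, which we extend by zero to $T$. The formula

$$\sigma_t^\pm=(1\pm b(t)w(t,\cdot))\,\sigma_t$$

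defines two distinct elements of $\mathcal R$ with midpoint $\sigma$. By (a.2), both lie in $\mathcal C$. This contradicts the choice of $\sigma$. QED

*Proof of Theorem* A. Let $H\ge0$ be the envelope of the functions $h_k$ in (2.1). By Lemma A.2, $I(H,\delta)<+\infty$. If $H(t,s)<+\infty$, then $s$ is the limit of a subsequence of $\{s_k(t)\}$ along which $h_k(t)$ is bounded. By (2.1), that subsequence stays in a compact subset of $S$. Hence

$$\{s\in K:H(t,s)<+\infty\}\subset L(t)\subset S.\tag{a.3}$$

For a.e. $t$, the Borel set on the left carries $\delta_t$. After replacing $\delta$ by $\varepsilon_1$ on a null set, we may thus regard $\delta$ as a parametrized measure on $S$, with $\delta_t(L(t))=1$ a.e.

Let $(f,\{\psi_k\})$ be admissible, with uniformly integrable minorants $\lambda_k$, and put $\alpha=\liminf_k\int_T^*\psi_k\,d\mu$. Choose measurable $\phi_k\ge\psi_k$ a.e. with $\int_T\phi_k\,d\mu\le\int_T^*\psi_k\,d\mu+1/k$, and let $G$ be their envelope. By (2.2), for a.e. $t$,

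$$f(t,\cdot)\le G(t,\cdot)\le G^n(t,\cdot)\quad\text{on }S\text{, for all }n.\tag{a.4}$$

Since $\max(\phi_k,-n)\le\phi_k+(\lambda_k+n)^-$ a.e., Lemma A.2 gives

$$I(G^n,\delta)\le\alpha+\beta_n,\qquad\text{where }\beta_n=\sup_k\int_T(\lambda_k+n)^-\,d\mu.\tag{a.5}$$

By uniform integrability, the $\beta_n$ are finite and tend to $0$.

(a) By (a.4), $t\mapsto\int G^n(t,\cdot)\,d\delta_t$ is a measurable a.e. majorant of $t\mapsto\int f(t,\cdot)\,d\delta_t$. By (a.5), its integral is at most $\alpha+\beta_n$. Let $n\to\infty$.

(b) Form $\alpha_j$, $G_j$ and $\beta_{j,n}$ for each pair as above. Pairs with $\alpha_j=+\infty$ impose no condition and are discarded. Apply Lemma A.3 to $H$ and the remaining $G_j$. The resulting $s_*$ satisfies $\int_TH(\cdot,s_*)\,d\mu<+\infty$, so $s_*(t)\in L(t)$ a.e. by (a.3). On the exceptional null set, replace $s_*$ by $s_1$. By (a.4) and (a.5),

$$\int_T^*f_j(\cdot,s_*)\,d\mu\le\int_TG_j^n(\cdot,s_*)\,d\mu\le I(G_j^n,\delta)\le\alpha_j+\beta_{j,n}.$$

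Letting $n\to\infty$ completes the proof. QED
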